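# Optimal Sampling Rates of Masked Diffusion Models on Hidden Markov Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) save network evaluations by drawing several tokens at once, and pay for this with a sampling error. Feng et al. (2025) proved that $O((n-1)/\epsilon^n)$ steps bring the log-perplexity of an $n$-gram language within $O(\epsilon)$ of optimal. They also exhibited a hidden Markov model (HMM) on which a low sequence error rate takes a number of steps linear in the length $L$. Later work reduced the first bound to $O(1/\epsilon)$, and obtained logarithmic bounds under finite-order or mixing assumptions. We determine the optimal rates for HMMs without such assumptions. A single unmasking schedule, which depends only on $L$ and the number of steps $N$, has excess log-perplexity $O(\log S/N^2)$ on every HMM with $S$ states, and $e^{-\Omega(N)}$ on every fixed HMM. Hence sequence error rate $\delta$ is reached in $O(\sqrt{L\log S/\delta})$ steps uniformly, and in $O(\log(L/\delta))$ steps for each fixed HMM. No deterministic adaptive policy improves either perplexity rate in general. When transitions may depend on position, the rate $\log S/N^2$ is also optimal among randomized adaptive policies, for both metrics. The exponential rate rests on a result of separate interest: the predictions of every finite HMM forget the initial state exponentially fast.

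## 1 Introduction

An MDM generates text by filling in a fully masked sequence over $N$ steps. Tokens filled in the same step are drawn independently, so even a perfectly trained network produces a biased sample. How fast this bias falls with $N$ decides whether an MDM needs fewer network evaluations than an auto-regressive model.

Feng et al. (2025) posed this question for HMM languages under two metrics. The *token error rate* (TER) is the perplexity. The *sequence error rate* (SER) is the probability of producing a sequence outside the language. Their main theorem bounds the TER for $n$-gram languages, a special class of HMMs. For general HMMs they proved that a low SER is reachable with sufficiently many steps, and that on one HMM the standard sampler needs $\Omega(L)$ steps.

We show that a different unmasking order improves both conclusions for all HMMs. The sequence is cut into blocks, and each block is written from left to right after an independent random delay. The network and the training assumption are unchanged. The table gives the number of steps that keeps the excess log-perplexity due to parallel sampling below $\epsilon$, where $\mathcal V$ is the vocabulary.

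| Result | Languages | Steps |
|---|---|---|
| Feng et al. (2025) | $n$-gram | $O\big((n-1)(4\log\lvert\mathcal V\rvert/\epsilon)^n\big)$ |
| Li and Cai (2025); Lavenant and Zanella (2025) | arbitrary | $O(\log\lvert\mathcal V\rvert/\epsilon)$ |
| Sheriff (2026) | fixed, stationary, conditionally mixing | $O(\log(1/\epsilon))$ |
| **Theorem 4.3(b)** | **every HMM with $S$ states** | $O\big(\sqrt{\log S/\epsilon}\big)$ |
| **Theorem 4.3(c)** | **every fixed HMM** | $O(\log(1/\epsilon))$ |

The constant in the fourth row is absolute: it involves neither the vocabulary nor a mixing time. The constant in the fifth row depends on the HMM, which may be periodic, reducible or nonstationary and may have zero entries. Taking $\epsilon$ of order $\delta/L$ gives the SER bounds. Thus the linear lower bound of Feng et al. is a property of their unmasking order, and no HMM forces it on all orders.

We also prove matching lower bounds. They apply to policies that know the language and choose positions after seeing the tokens already drawn, which includes confidence-based decoding.

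## 2 Related Work

**Random unmasking orders.** Li and Cai (2025) and Lavenant and Zanella (2025) bound the KL error of a uniformly random order by $O(L\log|\mathcal V|/N)$ for every distribution. Chen et al. (2025), Dmitriev et al. (2026) and Wainwright (2026) refine such bounds through total correlation and related quantities. Total correlation is typically linear in $L$ for an HMM, and the example of Feng et al. shows that the $1/N$ rate of independent masking cannot be improved on this class.

**Structured orders.** Bisection samples an order-$r$ Markov chain exactly in $O(r\log(L/r))$ steps (Bansal et al., 2026; Wen et al., 2026). For a fixed mixing binary chain, Wen et al. reduce this to $\log_2\log_2L+O(1)$ at constant KL error. Bisection needs a run of revealed tokens to separate past from future exactly, which fails when the state is hidden. It remains the natural method for $n$-grams of small order, and our contribution concerns hidden states.

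The closest upper bound is due to Sheriff (2026), who builds on the dilated schedules of Luxembourg et al. (2025). That work obtains $O(\log(L/\delta))$ steps for stationary sources under a conditional mixing assumption, and verifies the assumption for HMMs with a two-sided Doeblin kernel. A mixture of two distinct i.i.d. sources already violates it. Theorem 4.3(c) needs no such assumption, and Theorem 4.3(b) stays useful however long the correlation length is.

**Lower bounds.** Wen et al. (2026) prove lower bounds for deterministic adaptive policies, including $\Theta(\sqrt L)$ steps for one-hot blocks. We use their one-hot language and their device of counting dependent pairs within a step. Deterministic lower bounds can fail for randomized policies (Li et al., 2026; Wu, 2026). Theorem 4.6 covers randomized policies through a value-function supermartingale, a method that Wu (2026) applies to balanced strings.

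**Memory of hidden Markov processes.** Sharan et al. (2018) use the fact that at most $\log S$ nats pass from past to future to bound an average prediction error. We spend the same budget through random start delays, a device familiar from packet routing (Leighton et al., 1994). Our alternation of even and odd blocks resembles the patching construction of Brandão and Kastoryano (2019).

Predictions made from different priors are known to merge, without a rate (Blackwell and Dubins, 1962; van Handel, 2009). Travers (2014) proves exponential convergence of entropy-rate estimates for path-mergeable HMMs, and notes that no general bound was available. Lemma B.2 gives an exponential rate for all finite HMMs, which to our knowledge is new. Its proof adapts the exterior-square argument that Benoist et al. (2019) use for quantum trajectories under a purification condition. We avoid any such condition by restricting the matrices to the observable subspace.

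## 3 Masked Diffusion Language Model

Let $q$ be a distribution on $\mathcal V^L$, with $\mathcal V$ finite, and let $X\sim q$. For $R\subseteq[L]$, write $x_R$ for the tokens at the positions in $R$.

**Reverse model.** The forward process masks positions independently of the token values. The ideal prediction at a masked position $i$ is therefore $q(x_i\mid x_R)$, where $R$ is the visible set. The reverse model $p_\theta(x_i\mid x_R)$ approximates it for all $i\notin R$ in one network evaluation. We call the model *exact* if the two agree whenever $q(x_R)>0$.

**Inference.** An *$N$-step policy* starts with every position masked. At step $t$ it chooses a possibly empty set $\mathcal M_t$ of masked positions. The tokens $x_i$, $i\in\mathcal M_t$, are drawn independently from $p_\theta(x_i\mid x_{\mathcal M_{<t}})$, where $\mathcal M_{<t}=\bigcup_{u<t}\mathcal M_u$. Drawn tokens are never changed, and all positions must be filled after $N$ steps.

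The choice of $\mathcal M_t$ may depend on $q$, on the history of the run, and on an independent random seed. A policy is *deterministic* if it uses no seed, and is a *schedule* if it ignores the token values. We write $p$ for the law of the output, averaged over the seed. The sampler analyzed by Feng et al. is the schedule in which the positions choose their steps i.i.d.

## 4 Theoretical Analysis

### 4.1 Notations and Problem Setting

An HMM with $S$ states has a Markov chain $s_1,s_2,\dots$ with transition matrix $A$ and an arbitrary initial law. Given the states, the tokens are independent, with $\Pr(X_i=v\mid s_i)=B_{s_i,v}$. In a *position-dependent HMM*, the matrices $A$ and $B$ may vary with $i$. For $n\ge2$, an $n$-gram language is an HMM with $|\mathcal V|^{n-1}$ states: take $s_i=(X_i,\dots,X_{i+n-2})$.

Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. The two metrics are
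$$\log\operatorname{TER}(p)=-\tfrac1L\,\mathbb E_{x\sim q}\log p(x),\qquad \operatorname{SER}(p)=1-\sum_{x:\,q(x)>0}p(x).$$
The *TER gap* is
$$\Delta(p)=\log\operatorname{TER}(p)-\log\operatorname{TER}(q)=\tfrac1L D_{\rm KL}(q\|p).$$
Jensen's inequality, applied to $\mathbb E_q\log(p/q)$, links the two:
$$\operatorname{SER}(p)\le-\log\big(1-\operatorname{SER}(p)\big)\le L\,\Delta(p).\tag{1}$$

### 4.2 MDMs Can Generate Every HMM Language Efficiently

We keep the training assumption of Feng et al.

**Assumption 4.1 (Small Learning Error).** For all $R\subset[L]$, $i\notin R$ and $x_R$ with $q(x_R)>0$,
$$D_{\rm KL}\big(q(x_i\mid x_R)\,\|\,p_\theta(x_i\mid x_R)\big)\le\epsilon_{\rm learning}.$$

**Definition 4.2 (Staggered Schedule).** Let $N\ge5$ and $w=\lfloor N/5\rfloor$. Cut $[L]$ into blocks
$$\mathcal I_j=\{jw+1,\dots,(j+1)w\}\cap[L],\qquad 0\le j\le J=\lceil L/w\rceil-1.$$
Draw delays $U_1,\dots,U_J$ independently and uniformly from $\{0,\dots,w-1\}$. Reveal the $r$-th position of $\mathcal I_j$ at step
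$$\begin{cases} r,& j=0,\\ w+U_j+r,& j\ge2\text{ even},\\ 3w+U_j+r,& j\text{ odd}.\end{cases}$$

Block $0$ is finished before any other block starts. All even blocks are finished before any odd block starts. The last step used is at most $5w-1$.

**Theorem 4.3 (TER Bounds for HMM Generation).** *Under Assumption 4.1, for all $L\ge1$ and $N\ge5$, the staggered schedule has the following guarantees.*

*(a) For every distribution $q$,*
$$\Delta(p)\le\epsilon_{\rm learning}+\frac1{Lw}\sum_{j=1}^J I\big(X_{\mathcal I_j};X_{[L]\setminus\mathcal I_j}\big)\le\epsilon_{\rm learning}+\frac{\log|\mathcal V|}{w}.$$

*(b) For every HMM with $S$ states, position-dependent or not,*
$$\Delta(p)\le\epsilon_{\rm learning}+\frac{\log S}{w^2}\le\epsilon_{\rm learning}+\frac{81\log S}{N^2}.$$

*(c) For every HMM there are constants $C,c>0$, depending only on $(A,B)$, such that*
$$\Delta(p)\le\epsilon_{\rm learning}+Ce^{-cN}.$$

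*In each case the bound is also met by some fixed choice of delays, which may depend on $q$.*

The proof is in Appendix B. Part (a) retains the known $O(\log|\mathcal V|/N)$ guarantee for arbitrary languages. It is stronger whenever a block shares a sublinear amount of information with the rest of the text.

The second factor $1/N$ in part (b) arises as follows. The chain rule splits the information between a block and the rest into nonnegative terms, indexed by a position in the block and a step. A given delay pays only for one diagonal of this array, and different delays pay for disjoint diagonals. Each of the $L/w$ blocks therefore costs at most $(\log S)/w$ on average.

**Corollary 4.4 (SER Bounds for HMM Generation).** *Let $0<\delta\le1/2$, $S\ge2$ and $\epsilon_{\rm learning}\le\delta/(2L)$. The staggered schedule achieves $\operatorname{SER}(p)\le D_{\rm KL}(q\|p)\le\delta$*

- *with $N=5\big\lceil\sqrt{2L\log S/\delta}\,\big\rceil$ steps on every HMM with $S$ states, position-dependent or not;*
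- *with $N=O(\log(L/\delta))$ steps on every fixed HMM, the constant depending only on $(A,B)$.*

This follows from (1) and parts (b) and (c), by making the sampling term at most $\delta/(2L)$.

**The order has to change.** Consider the simplest case of the construction of Feng et al.: $L/2$ independent fair bits, each written twice. This is a four-state HMM. If the positions choose their steps i.i.d., the two copies of a bit share a step with probability at least $1/N$. The exact model then makes them disagree with probability $1/2$. So $1-\operatorname{SER}(p)\le(1-\frac1{2N})^{L/2}$, and (1) gives $\Delta(p)\ge1/(4N)$. Neither (b) nor (c) can hold for that sampler.

### 4.3 Adaptive Policies Cannot Improve These Rates

Our first lower bound matches parts (b) and (c) on stationary HMMs, whatever the reverse model.

**Theorem 4.5 (TER Lower Bounds for Deterministic Policies).** *There are absolute constants $c_0,C_0>0$ with the following properties.*

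*(a) For all $S\ge2$, $N\ge1$ and $L\ge6N$, there is a stationary HMM with at most $S$ states on which every deterministic $N$-step policy, with any reverse model, has*
$$\Delta(p)\ge c_0\frac{\log S}{N^2}.$$

*(b) There is one stationary HMM with two states and two tokens on which, for all $N\ge1$ and $L\ge6N$, every deterministic $N$-step policy, with any reverse model, has*
$$\Delta(p)\ge e^{-C_0N}.$$

The proof is in Appendix C.1. By part (b), a deterministic policy needs $\Omega(\log L)$ steps to reach constant KL error on this HMM. The $\log\log L$ bound of Wen et al. for observed binary chains therefore does not extend to hidden ones.

The second lower bound allows randomization and applies to both metrics.

**Theorem 4.6 (SER Lower Bound for Randomized Policies).** *For all $S\ge3$, $N\ge1$ and $L\ge2N$, there is a position-dependent HMM with at most $S$ states on which every $N$-step policy, with the exact model, has*
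$$\operatorname{SER}(p)\ge1-\exp\Big(-\frac{L\log S}{96N^2}\Big)\qquad\text{and}\qquad\Delta(p)\ge\frac{\log S}{96N^2}.$$
*If $S\ge36N^2$, the matrices of the HMM can be taken independent of position.*

The proof is in Appendix C.2.

**The minimax rate.** Consider the exact model and the class of position-dependent HMMs with at most $S$ states, $S\ge3$, over arbitrary finite vocabularies. For $5\le N\le L/2$, Theorems 4.3 and 4.6 give
$$\frac{\log S}{96N^2}\ \le\ \sup_q\ \inf_{N\text{-step policies}}\Delta(p)\ \le\ \frac{81\log S}{N^2}.$$
The same bounds hold for $-\frac1L\log(1-\operatorname{SER}(p))$. Since $L$ steps always give an exact sample, the worst-case number of steps needed for $\operatorname{SER}(p)\le\delta\le1/2$ is
$$\Theta\Big(\min\Big\{L,\sqrt{L\log S/\delta}\Big\}\Big).$$
In the worst case, knowing the language and adapting to the drawn tokens gain only a constant factor.

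## 5 Conclusion and Limitations

One schedule attains a TER gap of $O(\log S/N^2)$ uniformly over HMMs, and an exponentially small gap on each fixed HMM. Both rates have matching lower bounds in the settings stated above.

Some cases remain open. For randomized policies on position-independent HMMs, our lower bound requires $S\ge36N^2$. We do not claim that $\log L$ steps are necessary for the SER of a fixed HMM. The factor $\log S$ in the lower bounds uses a vocabulary that grows with $S$, although the factor $N^{-2}$ already appears with two tokens. The constants in Theorem 4.3(c) are not explicit.

The results are theoretical and count network evaluations rather than running time. Assumption 4.1 must hold on block-shaped masks, which are rare in standard training. Samplers that revise tokens are outside our model.

# Appendix

## A Auxiliary Lemmas

For disjoint $\mathcal M,R\subseteq[L]$ and $q(x_R)>0$, define the conditional total correlation
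$$\operatorname{TC}(\mathcal M\mid x_R)=\sum_{i\in\mathcal M}H(X_i\mid X_R=x_R)-H(X_{\mathcal M}\mid X_R=x_R).$$
The next identity is known (Ben-Hamu et al., 2025; Wen et al., 2026, Proposition 5). We include its short proof.

**Lemma A.1 (KL Decomposition).** *Run a deterministic policy along $X\sim q$, revealing the tokens of $X$ instead of drawing new ones. Then*
$$D_{\rm KL}(q\|p)=\mathbb E\sum_t\operatorname{TC}(\mathcal M_t\mid X_{\mathcal M_{<t}})+\mathbb E\sum_t\sum_{i\in\mathcal M_t}D_{\rm KL}\big(q(x_i\mid X_{\mathcal M_{<t}})\,\|\,p_\theta(x_i\mid X_{\mathcal M_{<t}})\big).$$
*The last term is nonnegative. Under Assumption 4.1 it is at most $L\epsilon_{\rm learning}$.*

*Proof.* Each sequence $x$ determines the sets $\mathcal M_t$. If $q(x)>0$, then
$$q(x)=\prod_tq(x_{\mathcal M_t}\mid x_{\mathcal M_{<t}}),\qquad p(x)=\prod_t\prod_{i\in\mathcal M_t}p_\theta(x_i\mid x_{\mathcal M_{<t}}).$$
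The policy reads only revealed tokens, so each possible history before step $t$ is an event of the form $\{X_R=x_R\}$. Given that history, $\mathcal M_t$ is fixed and $X$ has law $q(\cdot\mid x_R)$. Multiply and divide the $t$-th factor of $q/p$ by $\prod_{i\in\mathcal M_t}q(x_i\mid x_R)$. Taking logarithms and conditional expectations gives the two terms. The double sum has exactly $L$ summands. ∎

**Lemma A.2 (Passing to Subtuples).** *If $V_1,V_2$ are functions of $V$, and $W_1,W_2$ are functions of $W$, then*
$$I(V_2;W_2\mid V_1,W_1,Y)\le I(V;W\mid Y).$$

*Proof.* The left side is one of the four nonnegative terms in the chain-rule expansion of $I(V_1,V_2;W_1,W_2\mid Y)$, which is at most $I(V;W\mid Y)$. ∎

**Lemma A.3 (From Total Variation to Information).** *Let $h,W,Y$ take finitely many values, with $h$ taking at most $S$. Suppose that a probability kernel $\nu$ satisfies*
$$\mathbb E\,D_{\rm TV}\big(\operatorname{law}(W\mid h,Y),\,\nu(\cdot\mid Y)\big)\le\eta.$$
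*Then $I(h;W\mid Y)\le(2+\log S)\sqrt\eta$.*

*Proof.* Given $(h,Y)$, couple $W$ maximally with a variable $W'$ of law $\nu(\cdot\mid Y)$. Then $I(h;W'\mid Y)=0$. Let $F=\mathbf 1\{W\ne W'\}$ and $\eta'=\Pr(F=1)\le\min\{\eta,1\}$. The chain rule gives
$$I(h;W\mid Y)\le I(h;F\mid Y,W')+I(h;W\mid Y,W',F)\le H(F)+\eta'\log S,$$
because $W=W'$ when $F=0$. Finally, $H(F)\le-\eta'\log\eta'+\eta'\le2\sqrt{\eta'}$. ∎

## B Proof for Theorem 4.3

The proof has three ingredients.

- Averaging over one delay bounds the cost of one block (Lemma B.1). This gives parts (a) and (b).
- A fully revealed block makes its two sides nearly independent (Lemma B.2 and inequality (5)).
- A fully masked block does the same, once the first block is known (inequality (6)).

Fix the delays $U=(U_1,\dots,U_J)$, and let $p_U$ be the resulting output law. If position $i$ is revealed at step $t$, define its cost by
$$e_i(U)=I\big(X_i;\,X_{\mathcal M_t\cap[1,i)}\,\big|\,X_{\mathcal M_{<t}}\big).$$
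By the chain rule, the expected total correlation at step $t$ is $\sum_{i\in\mathcal M_t}e_i(U)$. Lemma A.1 and the convexity of KL divergence give
$$D_{\rm KL}(q\|p)\le\mathbb E_UD_{\rm KL}(q\|p_U)\le L\epsilon_{\rm learning}+\mathbb E_U\sum_{i=1}^Le_i(U).\tag{2}$$
Positions in $\mathcal I_0$ are revealed alone and have cost zero.

### B.1 Random Delays

**Lemma B.1 (Expected Cost of a Block).** *For every distribution $q$ and every $1\le j\le J$,*
$$\mathbb E_U\sum_{i\in\mathcal I_j}e_i(U)\le\frac1w\,I\big(X_{\mathcal I_j};X_{[L]\setminus\mathcal I_j}\big).$$
*If $q$ is an HMM with $S$ states, position-dependent or not, the left side is also at most $(\log S)/w$.*

*Proof.* Fix all delays except $U_j$. Write $Y=(Y_1,Y_2,\dots)$ for the tokens of $\mathcal I_j$ in order. Let $Z_t$ be the tuple of tokens outside $\mathcal I_j$ revealed at step $t$, and let $Z_t^-$ be the part of $Z_t$ to the left of $\mathcal I_j$. The positions in these tuples do not depend on $U_j$. Together, $Z=(Z_1,\dots,Z_N)$ lists all tokens outside $\mathcal I_j$.

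Put $b=w$ if $j$ is even and $b=3w$ if $j$ is odd. When $U_j=u$, the token $Y_r$ is revealed at step $t=b+u+r$. The tokens visible before that step are exactly $Y_{<r}$ and $Z_{<t}$. The cost of $Y_r$ is therefore
$$f(r,t)=I(Y_r;Z_t^-\mid Y_{<r},Z_{<t}).$$
This formula defines a nonnegative number for every pair $(r,t)$, and it does not involve $u$. The map $(u,r)\mapsto(r,b+u+r)$ is injective. Hence
$$\mathbb E_{U_j}\sum_{i\in\mathcal I_j}e_i(U)\le\frac1w\sum_{t=1}^N\sum_rf(r,t)=\frac1w\sum_{t=1}^NI(Y;Z_t^-\mid Z_{<t}),\tag{3}$$
where the equality is the chain rule in $r$. The last sum is at most $\sum_tI(Y;Z_t\mid Z_{<t})=I(Y;Z)$.

For an HMM, let $h=s_{jw}$. Given $h$, the tuples $X_{\le jw}$ and $X_{>jw}$ are independent. Split $Z_{<t}$ into its parts on the two sides of this cut. Lemma A.2 then gives $I(Y;Z_t^-\mid Z_{<t},h)=0$, so
$$I(Y;Z_t^-\mid Z_{<t})\le I(h,Y;Z_t^-\mid Z_{<t})=I(h;Z_t^-\mid Z_{<t})\le I(h;Z_t\mid Z_{<t}).$$
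Thus the last sum in (3) is at most $I(h;Z)\le\log S$. Averaging over the other delays proves both claims. ∎

### B.2 Predictions Forget the Initial State

The posterior law of the hidden state need not forget the initial state. For example, one component of the state may record the parity of the tokens without affecting any emission. The next lemma shows that predictions of future *tokens* always forget it.

**Lemma B.2 (Exponential Forgetting for Every HMM).** *For every pair $(A,B)$ there are $C,c>0$ with the following property. Start the chain from a state $s_0$ with any law $\lambda$, and let $X_i$ be emitted from $s_i$ for $i\ge1$. Then for all $n\ge0$ and $k\ge1$,*
$$I\big(s_0;X_{n+1:n+k}\,\big|\,X_{1:n}\big)\le Ce^{-cn}.$$

*Proof.* For $v\in\mathcal V$, define the $S\times S$ matrix $(G_v)_{s,s'}=A_{s,s'}B_{s',v}$. For a word $x=x_1\cdots x_n$, put $G_x=G_{x_1}\cdots G_{x_n}$, with the identity for the empty word. Then
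$$P_s(x):=\Pr(X_{1:n}=x\mid s_0=s)=(G_x\mathbf 1)_s.$$
Norms below are Euclidean norms and the induced operator norms. The matrices $G_x$ are nonnegative, and $\sum_{|x|=n}G_x=A^n$ is stochastic. Bounding each norm by the sum of the entries gives
$$\sum_{|x|=n}\|G_x\|\le S,\qquad\sum_{|x|=n}\|G_x\mathbf 1\|\le S.\tag{4}$$

Let $E\subseteq\mathbb R^S$ be the span of the vectors $G_y\mathbf 1$ over all words $y$, including the empty word. This is the observable subspace. It is invariant under every $G_x$, since $G_xG_y\mathbf 1=G_{xy}\mathbf 1$. Let $T_x:E\to E$ be the restriction of $G_x$, so that $T_{xy}=T_xT_y$.

For a linear map $T:E\to E$, let $\sigma_1(T)\ge\sigma_2(T)$ be its two largest singular values, with $\sigma_2=0$ if $\dim E=1$. Put $\omega(T)=\sigma_1(T)\sigma_2(T)$, the operator norm of the exterior square of $T$. Then $\omega(TT')\le\omega(T)\omega(T')$. Also, for $f,f'\in E$ and states $s,s'$,
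$$\big|(Tf)_s(Tf')_{s'}-(Tf)_{s'}(Tf')_s\big|\le\|Tf\wedge Tf'\|\le\omega(T)\,\|f\|\,\|f'\|.\tag{$*$}$$
Define
$$g(n)=\sum_{|x|=n}\omega(T_x)^{1/2}.$$
Then $g(n+n')\le g(n)g(n')$. Moreover $g(n)\le S$, by (4) and $\omega(T_x)^{1/2}\le\|G_x\|$.

**Step 1: $g(n)\to0$.** In this step take $s_0$ uniform, and write $\bar P=\frac1S\sum_sP_s$. Put $\bar P(y\mid x)=\bar P(xy)/\bar P(x)$, or $0$ if $\bar P(x)=0$. The sequence $H(s_0\mid X_{1:n})$ is nonincreasing and nonnegative, so it converges. For each fixed $k$, therefore,
$$I(s_0;X_{n+1:n+k}\mid X_{1:n})=H(s_0\mid X_{1:n})-H(s_0\mid X_{1:n+k})\longrightarrow0.$$
By Pinsker's inequality,
$$\frac1S\sum_s\sum_{|x|=n}\sum_{|y|=k}\big|P_s(xy)-P_s(x)\bar P(y\mid x)\big|\longrightarrow0.$$
In vector form, every fixed word $y$ satisfies
$$\sum_{|x|=n}\big\|T_xG_y\mathbf 1-\bar P(y\mid x)\,T_x\mathbf 1\big\|\longrightarrow0.$$
For the empty word this sum is identically zero.

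Choose words $y_1,\dots,y_e$ such that the vectors $G_{y_l}\mathbf 1$ form a basis of $E$. Define a linear map $R_x:E\to E$ on this basis by
$$R_xG_{y_l}\mathbf 1=\bar P(y_l\mid x)\,T_x\mathbf 1.$$
It has rank at most one, so $\sigma_2(T_x)\le\|T_x-R_x\|$. There is a constant $K$, depending only on the basis, such that $\|T\|\le K\sum_l\|TG_{y_l}\mathbf 1\|$ for every linear map $T:E\to E$. It follows that $\sum_{|x|=n}\sigma_2(T_x)\to0$. Cauchy–Schwarz and (4) now give
$$g(n)^2\le S\sum_{|x|=n}\sigma_2(T_x)\longrightarrow0.$$

**Step 2: exponential decay.** Choose $n_0\ge1$ with $g(n_0)\le1/2$. Submultiplicativity gives $g(n)\le S\,2^{-\lfloor n/n_0\rfloor}$ for all $n\ge0$.

**Step 3: arbitrary $\lambda$ and $k$.** Write $P_\lambda=\sum_s\lambda_sP_s$. For a word $x$ of length $n$ with $P_\lambda(x)>0$, put
$$d(x)=\sum_s\lambda_s\sum_{|y|=k}\big|P_s(xy)-P_s(x)P_\lambda(y\mid x)\big|.$$
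The triangle inequality gives $d(x)\le2P_\lambda(x)$. Apply $(*)$ with $f=G_y\mathbf 1$ and $f'=\mathbf 1$, and then (4):
$$P_\lambda(x)\,d(x)\le\sum_{s,s'}\lambda_s\lambda_{s'}\sum_{|y|=k}\big|P_s(xy)P_{s'}(x)-P_{s'}(xy)P_s(x)\big|\le S^{3/2}\,\omega(T_x).$$
Together these bounds give $d(x)^2\le2S^{3/2}\omega(T_x)$. Hence $\sum_xd(x)\le\sqrt2\,S^{3/4}g(n)$.

The quantity $\frac12\sum_xd(x)$ is the expected total variation in Lemma A.3, with $h=s_0$, $Y=X_{1:n}$, $W=X_{n+1:n+k}$ and $\nu=P_\lambda(\cdot\mid Y)$. That lemma and Step 2 prove the claim, with constants independent of $\lambda$ and $k$. ∎

**Remark.** The entropy rate of a stationary HMM lies between $H(X_{n+1}\mid X_{1:n},s_0)$ and $H(X_{n+1}\mid X_{1:n})$. The case $k=1$ of Lemma B.2 shows that these estimates converge exponentially for every finite HMM, without the path-mergeability condition of Travers (2014).

In the rest of this appendix, $C,c>0$ depend only on $(A,B)$ and may change from line to line.

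**Lemma B.3 (Dependence Across a Block).** *For every HMM, every initial law, and all $a\ge w\ge1$ with $a+w<L$,*
$$I\big(X_{\le a};X_{>a+w}\,\big|\,X_{a+1:a+w}\big)\le Ce^{-cw},\tag{5}$$
$$I\big(X_{\le a};X_{>a+w}\,\big|\,X_{\le w}\big)\le Ce^{-cw}.\tag{6}$$

*Proof.* Write $W=X_{>a+w}$. Given $s_a$, the tuples $X_{\le a}$ and $X_{>a}$ are independent. So the left side of (5) is at most $I(s_a;W\mid X_{a+1:a+w})$. Lemma B.2, with $\lambda$ the law of $s_a$, proves (5).

For (6), put $Y=X_{\le w}$ and $b=\lceil w/2\rceil$. The same conditional independence and the chain rule give
$$I(X_{\le a};W\mid Y)\le I(s_a;W\mid Y)\le I(s_b;W\mid Y)+I(s_a;W\mid Y,s_b).$$

*First term.* Given $X_{\le b}$, the process $(s_b,X_{b+1},X_{b+2},\dots)$ is the same HMM started from the posterior law of $s_b$. Lemma B.2 is uniform in that law. Therefore
$$I(s_b;W\mid Y)\le I(s_b;X_{>w}\mid X_{\le b},X_{b+1:w})\le Ce^{-c\lfloor w/2\rfloor}.$$

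*Second term.* We use two standard facts about a finite Markov chain.

1. For every initial law, $\Pr(s_b\text{ is transient})\le Ce^{-cb}$.
2. If $u,u'$ lie in the same cyclic subclass of a recurrent class, then $D_{\rm TV}(A^w_{u,\cdot},A^w_{u',\cdot})\le Ce^{-cw}$.

The second fact is the convergence theorem for irreducible aperiodic chains, applied to the chain observed once per period. It extends to all $w$ because this distance is nonincreasing in $w$.

Let $\Gamma$ be the kernel giving the law of $W$ from $s_{a+w}$. Since $b\le w\le a$, the law of $W$ given $(s_a,s_b,Y)$ is $A^w_{s_a,\cdot}\Gamma$. Compare it with
$$\nu(\cdot\mid Y,s_b)=\sum_uA^{a-b}_{s_b,u}\,A^w_{u,\cdot}\Gamma.$$
If $s_b$ is recurrent, then all states $u$ with $A^{a-b}_{s_b,u}>0$ lie in one cyclic subclass, and $s_a$ is almost surely one of them. By the two facts, the expected total variation between the two laws is at most $Ce^{-cw}$. Lemma A.3, with $h=s_a$ and conditioning variable $(Y,s_b)$, bounds the second term by $Ce^{-cw}$. ∎

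### B.3 Completing the Proof

*Parts (a) and (b).* Substitute Lemma B.1 into (2) and divide by $L$. For (a), use $I(X_{\mathcal I_j};X_{[L]\setminus\mathcal I_j})\le|\mathcal I_j|\log|\mathcal V|$. For (b), use $J\le L/w$ and $w\ge N/9$.

*Part (c).* Fix any delays and a position $i\in\mathcal I_j$. If $j\le1$, no position to the left of $i$ shares its step, so $e_i(U)=0$.

Let $j\ge2$ and put $a=(j-1)w\ge w$, so that $\mathcal I_{j-1}=\{a+1,\dots,a+w\}$. Then $i>a+w$, and every position to the left of $i$ that shares its step lies in $[1,a]$. There are two cases.

- If $j$ is odd, the block $\mathcal I_{j-1}$ is fully visible before $i$ is drawn. Lemma A.2, with $Y=X_{\mathcal I_{j-1}}$, bounds $e_i(U)$ by the left side of (5).
- If $j$ is even, the block $\mathcal I_{j-1}$ is fully masked and $\mathcal I_0$ is fully visible. Lemma A.2, with $Y=X_{\le w}$, bounds $e_i(U)$ by the left side of (6).

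In both cases $V_1$ and $W_1$ are the visible tokens on the two sides of $\mathcal I_{j-1}$. Hence $e_i(U)\le Ce^{-cw}$ for all $i$. Now (2) and $w\ge N/9$ give (c).

All three bounds were proved for $\mathbb E_UD_{\rm KL}(q\|p_U)$, so each is met by some fixed $U$. ∎

## C Proof for Theorem 4.5 and Theorem 4.6

Throughout this appendix, $m=2N$.

### C.1 Proof for Theorem 4.5

We use a language in which a run of zeros leaves the hidden state uncertain.

**Example C.1.** For $0<\rho\le1/4$, let $q_\rho$ be the HMM with states $\{0,1\}$, uniform initial law and
$$A=\begin{pmatrix}1-\rho&\rho\\ \rho&1-\rho\end{pmatrix}.$$
State $0$ always emits $0$. State $1$ emits $1$ with probability $\rho$, and $0$ otherwise. Put
$$\gamma=\tfrac12(1-\rho)^m\big(1-(1-2\rho)^m\big),\qquad\kappa=\gamma^4(1-\rho)^m(1-2\rho)^m.$$
A *window* is a set of $3m$ consecutive positions in $[L]$.

**Lemma C.2 (Dependence Inside a Window of Zeros).** *Let $X\sim q_\rho$. Suppose that $q_\rho(x_R)>0$ and that $x_k=0$ for every $k\in R$ in a given window. If $i<j$ lie in the middle third of the window and outside $R$, then*
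$$I(X_i;X_j\mid X_R=x_R)\ge\rho^2\kappa^2/4.$$

*Proof.* Let $D_k=\operatorname{diag}(B_{0,x_k},B_{1,x_k})$ for $k\in R$, and let $D_k$ be the identity otherwise. Inside the window, each $D_k$ is the identity or $\operatorname{diag}(1,1-\rho)$. Summing over the other hidden states gives
$$\Pr(s_i=u,s_j=v\mid x_R)=\alpha_uK_{uv}\beta_v/Z,$$
where
$$\alpha\propto(\tfrac12,\tfrac12)\,D_1A\cdots D_{i-1}A,\qquad K=AD_{i+1}A\cdots D_{j-1}A,\qquad\beta\propto AD_{j+1}\cdots AD_L\mathbf 1.$$
Normalize $\alpha$ and $\beta$ to have sum one. The entries of $K$ are at most one, so the normalizing constant satisfies $Z\le1$.

The positions $i-m,\dots,i-1$ lie in the window. The matrix $F=D_{i-m}A\cdots D_{i-1}A$ therefore satisfies $(1-\rho)^mA^m\le F\le A^m$ entrywise. Every entry of $A^m$ is at least $(1-(1-2\rho)^m)/2$. Now $\alpha\propto\alpha'F$ for some probability vector $\alpha'$. The entries of $\alpha'F$ are at least $\gamma$, and their sum is at most one. Hence $\alpha_0,\alpha_1\ge\gamma$. Since $A$ is doubly stochastic, the same argument on positions $j+1,\dots,j+m$ gives $\beta_0,\beta_1\ge\gamma$.

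Because $j-i\le m$, we have $\det K\ge(1-\rho)^m(1-2\rho)^m$. The covariance of two $\{0,1\}$-valued variables is the determinant of their joint probability table. Thus
$$\operatorname{Cov}(s_i,s_j\mid x_R)=\frac{\alpha_0\alpha_1\beta_0\beta_1\det K}{Z^2}\ge\kappa.$$

Let $a=\Pr(X_i=X_j=1\mid x_R)$ and $b=\Pr(X_i=1\mid x_R)\Pr(X_j=1\mid x_R)$. Then $a,b\le\rho^2$, and
$$a-b=\rho^2\operatorname{Cov}(s_i,s_j\mid x_R)\ge\rho^2\kappa.$$
The inequality $D_{\rm KL}(P\|Q)\ge\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ now gives
$$I(X_i;X_j\mid X_R=x_R)\ge\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\ge\frac{\rho^2\kappa^2}4.\qquad∎$$

*Proof of Theorem 4.5.* Let $q$ consist of $d$ independent copies of $q_\rho$, called *tracks*. The token at a position is the vector of the $d$ bits emitted there. This is a stationary HMM with $2^d$ states.

Given any revealed tokens, the tracks remain independent. So the total correlation of a step is the sum of its total correlations on the tracks. By subadditivity of entropy, the total correlation on one track is at least the sum of the mutual informations of any disjoint pairs of positions in that step.

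Fix $\lfloor L/(6N)\rfloor\ge L/(12N)$ disjoint windows, and run the policy along $X\sim q$ as in Lemma A.1. Consider a track and a window on which all bits of $X$ are zero. For a given track and window, this event has probability at least $(1-\rho)^{3m}$.

Suppose that step $t$ reveals $b_t$ positions of the middle third of this window. These contain $\lfloor b_t/2\rfloor$ disjoint pairs, and Lemma C.2 applies to each pair. Since $\sum_tb_t=m$,
$$\sum_{t=1}^N\lfloor b_t/2\rfloor\ge\frac{m-N}2=\frac N2.$$
Sum over tracks and windows and take expectations. For any reverse model, Lemma A.1 gives
$$\Delta(p)\ge\frac1L\cdot d\cdot\frac L{12N}\cdot(1-\rho)^{3m}\cdot\frac N2\cdot\frac{\rho^2\kappa^2}4=\frac{d\,(1-\rho)^{3m}\rho^2\kappa^2}{96}.\tag{7}$$

For (a), take $d=\lfloor\log_2S\rfloor\ge\frac12\log S$ and $\rho=1/(4m)=1/(8N)$. Then $(1-\rho)^m\ge3/4$ and $1/2\le(1-2\rho)^m\le e^{-1/2}$. Hence $\gamma\ge1/7$ and $\kappa\ge\frac38\cdot7^{-4}$. So (7) is at least $c_0\log S/N^2$ for an absolute constant $c_0>0$.

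For (b), take $d=1$ and $\rho=1/4$, which do not depend on $N$ or $L$. Then $\gamma\ge\frac14(3/4)^m$ and $\kappa=\gamma^4(3/8)^m$. So (7) is at least $e^{-C_0N}$ for an absolute constant $C_0$. ∎

### C.2 Proof for Theorem 4.6

We use $d$ parallel copies of the one-hot language of Wen et al. (2026).

**Example C.3.** Let $\mathcal V=\{0,1\}^d$, and call its coordinates tracks. Cut the positive integers into blocks of length $m$. On each track, each block contains exactly one $1$, at a uniform position, independently over tracks and blocks. Let $q$ be the law of the first $L$ tokens. A *cell* is a pair consisting of a track and a block contained in $[L]$. There are $d\lfloor L/m\rfloor$ cells.

This is a position-dependent HMM with $3^d$ states. On each track, the state records whether the $1$ of the current block comes *later*, is *here*, or came *earlier*. Consider the $k$-th position of a block. If $k=1$ or the previous state was *later*, the new state is *here* with probability $1/(m-k+1)$, and *later* otherwise. In all other cases it is *earlier*. Adding $k$ to the state gives a position-independent HMM with $m3^d$ states.

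We first study one cell in isolation.

**Definition C.4 (One-Cell Game).** The states are $1,\dots,m$ and two absorbing states, *done* and *failed*. State $r$ means that $r$ bits are masked and no $1$ has appeared. In state $r$, the player chooses $0\le b\le r$ and draws $b$ independent $\operatorname{Bernoulli}(1/r)$ bits.

- If exactly one bit equals $1$, the next state is *done*.
- If at least two bits equal $1$, the next state is *failed*.
- If no bit equals $1$, the next state is $r-b$, where $0$ counts as *failed*.

Let $v_n(\sigma)$ be the largest probability of being *done* after $n$ moves from state $\sigma$.

**Lemma C.5 (Error in One Cell).** $v_N(m)\le1-\dfrac1{4eN}$.

*Proof.* By backward induction, some optimal strategy is deterministic. It is described by the numbers $b_1,\dots,b_N$ that it chooses while only zeros have appeared. Put $r_t=m-\sum_{u<t}b_u$, and set $b_t=0$ once $r_t=0$.

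If $r_t\ge1$, Bernoulli's inequality shows that the game is in state $r_t$ after $t-1$ moves with probability
$$\prod_{u<t}\Big(1-\frac1{r_u}\Big)^{b_u}\ge\prod_{u<t}\Big(1-\frac{b_u}{r_u}\Big)=\frac{r_t}m.$$
If $b_t\ge2$, move $t$ then draws exactly two ones with probability
$$\binom{b_t}2\frac1{r_t^2}\Big(1-\frac1{r_t}\Big)^{b_t-2}\ge\frac{b_t-1}{e\,r_t^2}.$$
Here we used $b_t\le r_t$ and $(1-1/r)^{r-1}\ge1/e$. So the game first fails at move $t$ with probability at least $(b_t-1)/(em^2)$. This bound holds trivially when $b_t\le1$.

The game ends in a non-absorbing state with probability at least $r_{N+1}/m$. All these events are disjoint, so
$$1-v_N(m)\ge\frac{\sum_{t=1}^N(b_t-1)+r_{N+1}}{em^2}=\frac{m-N}{em^2}=\frac1{4eN}.\qquad∎$$

**Lemma C.6 (Coordinating Cells Does Not Help).** *In Example C.3, every $N$-step policy with the exact model satisfies*
$$1-\operatorname{SER}(p)\le v_N(m)^{\,d\lfloor L/m\rfloor}.$$

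*Proof.* Consider an actual run of the sampler. Let $\mathcal F_t$ be generated by the seed and the first $t$ steps. Call the run *alive* at time $t$ if the revealed tokens have positive probability under $q$. Let $\sigma_t(z)$ be the game state of cell $z$, read from its revealed bits. Define
$$\Phi_t=\mathbf 1\{\text{alive at time }t\}\prod_zv_{N-t}\big(\sigma_t(z)\big).$$

If the run is not alive at time $t-1$, then $\Phi_{t-1}=\Phi_t=0$. Suppose that it is alive, and condition on $\mathcal F_{t-1}$. The set $\mathcal M_t$ is then fixed. The exact marginal of each token is a product over tracks, so all bits drawn at step $t$ are independent. A bit drawn in a cell in state $r$ is $\operatorname{Bernoulli}(1/r)$, and a bit drawn in a *done* cell is $0$.

The cells therefore make independent legal moves of the one-cell game. By the definition of $v$,
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\prod_z\mathbb E\big[v_{N-t}(\sigma_t(z))\mid\mathcal F_{t-1}\big]\le\prod_zv_{N-t+1}\big(\sigma_{t-1}(z)\big)=\Phi_{t-1}.$$
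An output in the support of $q$ has $\Phi_N=1$. Hence $1-\operatorname{SER}(p)\le\mathbb E\,\Phi_N\le\Phi_0$, which is the claim. ∎

*Proof of Theorem 4.6.* Since $L\ge m$, we have $\lfloor L/m\rfloor\ge L/(4N)$. Lemmas C.5 and C.6 give
$$-\log\big(1-\operatorname{SER}(p)\big)\ge\frac{dL}{16eN^2}.$$

For the position-dependent HMM, take $d=\lfloor\log_3S\rfloor$. Then $3^d\le S$ and $d\ge\frac12\log_3S$.

If $S\ge36N^2$, use the position-independent representation with $d=\lfloor\log_3(S/m)\rfloor$. Then $m3^d\le S$. Since $S/m\ge3\sqrt S$, again $d\ge\frac12\log_3S$.

In both cases, because $32e\log3<96$,
$$-\log\big(1-\operatorname{SER}(p)\big)\ge\frac{L\log S}{96N^2}.$$
This is the SER bound, and (1) gives the bound on $\Delta(p)$. ∎
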